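# Lower Bounds and a Matching Lyapunov Analysis for PDHG with Slowly Varying Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Lasso is commonly solved by the primal-dual hybrid gradient (PDHG) algorithm. For a $\mu$-strongly convex primal function, iteration-varying step sizes $\tau_k,\sigma_k$ give the rate $O(1/N^2)$. If the dual function is also $\gamma$-strongly convex, constant step sizes tuned to $\gamma$ give a linear rate. We ask what other schedules can achieve.

Consider extrapolation parameter one, $\tau_k\sigma_k=s^2$ with $s\|F\|\le1$, and any schedule whose $1/\tau_k$ starts near $4\mu$, stays above it, and varies slowly enough. For large $\kappa=1/(s\sqrt{\mu\gamma})$, including $\kappa=\infty$, we show that the worst-case squared error is, up to constant factors,
$$\Big(\gamma+\frac1{\sum_{k<N}\sigma_k}\Big)\exp\Big(-(2\pm\epsilon)\sum_{k<N}\min\{\mu\tau_k,\gamma\sigma_k\}\Big).$$
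Under the usual step-size restriction, no schedule with nonincreasing $\tau_k$ has both the rate $O(1/N^2)$ and a linear rate. We construct a non-monotone schedule, independent of $\gamma$, that has both at every iterate and also converges linearly on every strongly convex generalized Lasso. Its linear exponent is within a factor $O(\log^2\kappa)$ of the tuned one. Some loss of this kind is unavoidable for schedules that are stable from every starting index.

## 1 Introduction

Total-variation denoising, trend filtering and the fused Lasso are all cases of the generalized Lasso [TT],
$$\min_{x\in\mathbb R^{d_1}}\ \tfrac12\|Ax-b\|^2+\lambda\|Fx\|_1 .$$
This problem has the form $\min_x f(x)+g(Fx)$ and can be solved by finding a saddle point of
$$\Phi(x,y)=f(x)+\langle Fx,y\rangle-g^\star(y).$$
The PDHG algorithm [CP1] does so by the iteration
$$\begin{aligned}
x_{k+1}&=\operatorname{prox}_{\tau_kf}(x_k-\tau_kF^\top y_k),\\
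\bar x_{k+1}&=x_{k+1}+\theta_k(x_{k+1}-x_k),\\
y_{k+1}&=\operatorname{prox}_{\sigma_kg^\star}(y_k+\sigma_kF\bar x_{k+1}).
\end{aligned}\tag{1.1}$$
A *schedule* is a sequence of parameters $\tau_k,\sigma_k>0$ and $\theta_k\in[0,1]$, fixed in advance.

Zeng and Shi [ZS] analyze three schedules for $\mu$-strongly convex $f$ and $s\|F\|<1$. The first has $\theta_k=1$, $\tau_k\sigma_k=s^2$ and $\tau_k\propto1/(k+1)$, and they prove $\|x_N-x^\star\|^2=O(N^{-2+\epsilon})$. The second has $\theta_k=\tau_{k+1}/\tau_k<1$ and $\tau_{k+1}\sigma_k=s^2$, and recovers the rate $O(N^{-2})$ of [CP1]. The third is constant, is tuned to the strong convexity modulus $\gamma$ of $g^\star$, and converges linearly.

Oracle lower bounds are known for each regime separately [OX, ZHZ]. They do not say how a given schedule performs, or whether one schedule can serve both regimes. These are the questions studied here.

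Replacing $x,y,F$ by $\sqrt\mu\,x$, $y/(s\sqrt\mu)$, $sF$ turns $\tau_k,\sigma_k,\gamma$ into $\mu\tau_k$, $\sigma_k/(\mu s^2)$, $\mu s^2\gamma$. We therefore take
$$\mu=s=1,\qquad \|F\|\le1,\qquad \kappa=\gamma^{-1/2}$$
throughout the paper.

### 1.1 The numerical error as a Lyapunov function

For $\theta_k=1$ and $\tau_k\sigma_k=1$, the analysis in [ZS] discards a nonnegative "numerical error" at each step. That term equals $\frac{\sigma_k}2\mathcal R(k+1)$, where
$$\mathcal R(k)=\|u_k\|^2+\|e_k\|^2-2\langle Fu_k,e_k\rangle,\qquad u_k=x_k-x_{k-1},\quad e_k=\frac{y_k-y_{k-1}}{\sigma_{k-1}}.\tag{1.2}$$
For constant step sizes, $\mathcal R$ is nonincreasing because PDHG is a proximal point method [HY]. We show that it remains nonincreasing whenever $\sigma_k\ge\sigma_{k-1}-1$, so the step sizes may move in either direction. Our main Lyapunov function is
$$\mathcal G(k)=\sigma_{k-1}^2\mathcal R(k)+\Phi(x^\star,y^\star)-\Phi(x_k,y_k).\tag{1.3}$$
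Pairing a residual with a function value is familiar from methods that make gradients small [LPR].

### 1.2 Acceleration without knowing $\gamma$

Accelerated primal-dual analyses use one schedule for the sublinear regime and another for the linear regime [CP1, CP2, CMR, ZS]. Unknown constants can be handled with feedback from the iterates [AHLL, F].

For gradient methods, more is known without feedback. FISTA converges linearly with a non-accelerated exponent [LSY], and predetermined restart periods lose only logarithmic factors [FQ]. Obstructions for methods with predetermined coefficients are studied in [A]. Our construction borrows from [FQ] the idea of visiting all dyadic scales. Integral conditions like the one in Section 5 are classical for fast decreasing polynomials [IT]. Remark 5.6 explains why the polynomial argument does not apply when $\gamma$ enters through a proximal map.

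### 1.3 Overview of contributions

For $0<\delta\le1/16$, call a schedule **$\delta$-gradual** if
$$\theta_k=1,\qquad\tau_k\sigma_k=1,\qquad\sigma_k\ge4,\qquad\sigma_0\le5,\qquad|\sigma_{k+1}-\sigma_k|\le\delta .$$
*Gradual* means $\frac1{16}$-gradual. Put
$$T_N=\sum_{k<N}\sigma_k,\qquad h_k=\min\{\tau_k,\gamma\sigma_k\},\qquad H_N=\sum_{k<N}h_k .$$

- For every $\epsilon\in(0,1)$ there is a $\delta$ such that every $\delta$-gradual schedule has worst-case squared error $(\gamma+1/T_N)e^{-(2\pm\epsilon)H_N}$, up to constants, for all $N$ and all $0\le\gamma\le\delta^2$ (Theorem 4.3).

- If $\tau_k$ is nonincreasing and $\tau_{k+1}\sigma_k\le1$, then the rate $O(N^{-2+\epsilon})$ for $\gamma=0$ limits the rate for $\gamma>0$ to $\exp(-O(N^\epsilon))$. When $\epsilon=0$ it limits it to a power of $N$. This trade-off is attained (Theorem 5.2).

- One gradual schedule, independent of $\gamma$, gives
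$$\|x_N-x^\star\|^2=O\Big(\frac1{N^2}\exp\Big(-\frac{cN}{\kappa(1+\log\kappa)^2}\Big)\Big)$$
for all $1\le\kappa\le\infty$. Quadratic growth of the dual problem suffices (Theorem 5.3). Among stable schedules, a nonincreasing linear exponent $\rho(\kappa)$ is attainable up to a constant factor exactly when $\int_1^\infty\rho<\infty$ (Theorems 5.3 and 5.5).

## 2 Preliminaries

Let $\mathcal S_\gamma(\mathbb R^d)$ denote the proper, lower semicontinuous, $\gamma$-strongly convex functions, with $\gamma=0$ meaning convex. We always assume that $f\in\mathcal S_1$, $g^\star\in\mathcal S_0$, $\|F\|\le1$, and that $\Phi$ has a saddle point $(x^\star,y^\star)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 2.1.** Let $D^2=\|x_0-x^\star\|^2+\|y_0-y^\star\|^2$. The *worst-case error* of a schedule is
$$W_N(\gamma)=\sup\frac{\|x_N-x^\star\|^2}{D^2}.$$
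The supremum runs over all dimensions, all problems as above with $g^\star\in\mathcal S_\gamma$, and all starting points with $D>0$. It is nonincreasing in $\gamma$.

**Definition 2.2.** The *dual gap* is $\Psi(y)=\Phi(x^\star,y^\star)-\min_x\Phi(x,y)\ge0$, and $Y^\star$ is its zero set. The problem has *dual growth* $\gamma$ if $\Psi(y)\ge\frac\gamma2\operatorname{dist}(y,Y^\star)^2$ for all $y$.

Dual growth $\gamma$ holds if $g^\star\in\mathcal S_\gamma$. It also holds, with some $\gamma>0$, for the generalized Lasso with injective $A$. In that case $\Psi$ is a strongly convex function of $F^\top y$ on a box, and is infinite outside the box. Thus $Y^\star$ is the part of the box where $F^\top y=F^\top y^\star$. On the box, Hoffman's bound [H] controls $\operatorname{dist}(y,Y^\star)$ by a multiple of $\|F^\top(y-y^\star)\|$.

Translating the variables, and absorbing the resulting affine terms into $f$ and $g^\star$, only translates the iterates. So in all proofs we assume
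$$x^\star=0,\qquad y^\star=0,\qquad f\ge f(0)=0,\qquad g^\star\ge g^\star(0)=0.$$

We use two classical inequalities.

**Theorem 2.3 (Hadamard).** If $\varphi$ is holomorphic on $\mathbb C\setminus\{0\}$ and $M(r)=\max_{|\zeta|=r}|\varphi(\zeta)|$, then $M(r)^2\le M(1)M(r^2)$.

**Theorem 2.4 (Markov).** A real polynomial $p$ of degree at most $n$ satisfies $|p'(0)|\le\frac{2n^2}{L}\max_{[0,L]}|p|$.

## 3 The case: $f\in\mathcal S_\mu(\mathbb R^{d_1})$

In this section the schedule is gradual. The three lemmas do not use the condition $\sigma_0\le5$.

Write $\mathcal Q(u,e)=\|u\|^2+\|e\|^2-2\langle Fu,e\rangle$, so that $\mathcal R(k)=\mathcal Q(u_k,e_k)$. Since $\|F\|\le1$,
$$\mathcal Q(u,e)\ge\|u-F^\top e\|^2,\qquad\mathcal Q(u,e)\ge\|e-Fu\|^2.\tag{3.1}$$
For $k\ge1$, the optimality conditions of (1.1) are
$$p_k:=-\sigma_{k-1}u_k-F^\top y_{k-1}\in\partial f(x_k),\qquad q_k:=F(x_k+u_k)-e_k\in\partial g^\star(y_k).\tag{3.2}$$
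Set $\delta_k=\sigma_k-\sigma_{k-1}$, $\Delta u=u_{k+1}-u_k$, $\Delta e=e_{k+1}-e_k$, and
$$\alpha_k=\langle p_{k+1}-p_k,u_{k+1}\rangle,\qquad X_k=\frac{\alpha_k+\delta_k\|u_{k+1}\|^2}{\sigma_{k-1}},$$
$$Y_k=\langle q_{k+1}-q_k,e_{k+1}\rangle,\qquad Z_k=\mathcal Q(\Delta u,\Delta e).$$
Monotonicity of the subdifferentials gives $\alpha_k\ge\|u_{k+1}\|^2$ and $Y_k\ge0$. In particular, $X_k\ge0$ as soon as $\delta_k\ge-1$.

**Lemma 3.1.** For $k\ge1$,
$$\mathcal R(k+1)-\mathcal R(k)=-2X_k-2Y_k-Z_k\le0.$$

*Proof.* By (3.2),
$$p_{k+1}-p_k=-\delta_ku_{k+1}-\sigma_{k-1}(\Delta u+F^\top e_k),\qquad q_{k+1}-q_k=Fu_{k+1}+F\Delta u-\Delta e.$$
Therefore
$$\begin{aligned}
X_k&=-\langle\Delta u-F^\top\Delta e,u_{k+1}\rangle-\langle Fu_{k+1},e_{k+1}\rangle,\\
Y_k&=-\langle\Delta e-F\Delta u,e_{k+1}\rangle+\langle Fu_{k+1},e_{k+1}\rangle.
\end{aligned}\tag{3.3}$$
Thus $-(X_k+Y_k)$ is the bilinear form of $\mathcal Q$ evaluated at $(\Delta u,\Delta e)$ and $(u_{k+1},e_{k+1})$. Twice this value equals $\mathcal R(k+1)-\mathcal R(k)+Z_k$. ∎

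Next we compare $\mathcal G$ with the error and estimate its iterative difference.

**Lemma 3.2.** For $k\ge1$,
$$\max\Big\{\tfrac14\|x_k\|^2,\ \Psi(y_k)+\tfrac12\sigma_{k-1}^2\mathcal R(k)\Big\}\le\mathcal G(k)\le\sigma_{k-1}^2\mathcal R(k)+\sqrt{\mathcal R(k)}\operatorname{dist}(y_k,Y^\star),\tag{3.4}$$
$$\mathcal G(k+1)-\mathcal G(k)\le-\tfrac38\sigma_k\mathcal R(k+1)-\tfrac18\sigma_k\alpha_k.\tag{3.5}$$

*Proof.* Let $r=p_k+F^\top y_k=-\sigma_{k-1}(u_k-F^\top e_k)$. By (3.1), $\|r\|^2\le\sigma_{k-1}^2\mathcal R(k)$. Strong convexity gives
$$\Phi(x,y_k)\ge\Phi(x_k,y_k)+\langle r,x-x_k\rangle+\tfrac12\|x-x_k\|^2 .$$
Taking $x=0$, where $\Phi(0,y_k)\le0$, yields $\frac14\|x_k\|^2\le\|r\|^2-\Phi(x_k,y_k)$. Minimizing over $x$ yields $\Psi(y_k)\le\frac12\|r\|^2-\Phi(x_k,y_k)$. These are the lower bounds in (3.4).

For $\hat y\in Y^\star$, concavity and $Fx_k-q_k=e_k-Fu_k$ give
$$0\le\Phi(x_k,\hat y)\le\Phi(x_k,y_k)+\langle e_k-Fu_k,\hat y-y_k\rangle.$$
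With (3.1), this is the upper bound in (3.4).

For (3.5), the same subgradient inequalities give
$$\Phi(x_{k+1},y_k)-\Phi(x_k,y_k)\ge\langle r,u_{k+1}\rangle+\tfrac12\|u_{k+1}\|^2=-\alpha_k-(\sigma_k-\tfrac12)\|u_{k+1}\|^2,$$
$$\Phi(x_{k+1},y_{k+1})-\Phi(x_{k+1},y_k)\ge\sigma_k\langle e_{k+1}-Fu_{k+1},e_{k+1}\rangle\ge\tfrac{\sigma_k}2\big(\mathcal R(k+1)-\|u_{k+1}\|^2\big).$$
So $\Phi(x_k,y_k)$ increases by at least $\frac{\sigma_k}2\mathcal R(k+1)-\frac{3\sigma_k+1}2\alpha_k$.

Also $\sigma_k^2-\sigma_{k-1}^2\le\sigma_k/8$ and $\sigma_{k-1}X_k\ge\frac{15}{16}\alpha_k$. Hence Lemma 3.1 gives
$$\sigma_k^2\mathcal R(k+1)-\sigma_{k-1}^2\mathcal R(k)\le\tfrac18\sigma_k\mathcal R(k+1)-\tfrac{15}8\sigma_{k-1}\alpha_k .$$
Finally, $\frac{15}8\sigma_{k-1}-\frac{3\sigma_k+1}2\ge\frac38\sigma_k-1\ge\frac18\sigma_k$. ∎

To use the upper bound in (3.4), we need the dual iterates to stay bounded.

**Lemma 3.3.** Let $D_0=\sigma_0\|x_0\|+\|y_0\|$. Then $\mathcal G(1)\le CD_0^2$, and $\|y_k\|\le CD_0$ for all $k$.

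*Proof.* We adapt the Lyapunov function of [ZS, Section 4]:
$$\mathcal E(k)=\sigma_k\sigma_{k-1}\|x_k\|^2+\mathcal Q(\sigma_{k-1}u_k,-y_{k-1}).$$
By (3.2),
$$-\langle p_{k+1},x_{k+1}\rangle-\langle q_k,y_k\rangle=\sigma_k\langle u_{k+1},x_{k+1}\rangle+\langle e_k,y_k\rangle+\langle F\Delta u,y_k\rangle .$$
Multiply by $2\sigma_{k-1}$ and expand the first two products on the right as differences of squares. Substituting $F^\top y_k=-p_{k+1}-\sigma_ku_{k+1}$ in the terms that carry $\delta_k$, we obtain
$$\begin{aligned}
\mathcal E(k+1)-\mathcal E(k)={}&-2\sigma_{k-1}\big(\langle p_{k+1},x_{k+1}\rangle+\langle q_k,y_k\rangle\big)-\sigma_{k-1}^2\mathcal R(k)\\
&+\sigma_k(\sigma_{k+1}-\sigma_{k-1})\|x_{k+1}\|^2-\delta_k\big(2\langle p_{k+1},u_{k+1}\rangle+\sigma_k\|u_{k+1}\|^2\big).
\end{aligned}$$
Write $f_k=f(x_k)\ge0$. We have $\langle q_k,y_k\rangle\ge0$ and $\langle p_{k+1},x_{k+1}\rangle\ge f_{k+1}+\frac12\|x_{k+1}\|^2$. Convexity also gives
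$$f_{k+1}-f_k\le\langle p_{k+1},u_{k+1}\rangle\le f_{k+1}-f_k+\alpha_k.$$
Consequently,
$$\mathcal E(k+1)-\mathcal E(k)\le-2\sigma_{k-1}f_{k+1}+\frac{f_k+f_{k+1}}8+\frac{2+\sigma_k}{16}\alpha_k\le f_k-f_{k+1}+\tfrac18\sigma_k\alpha_k .$$
By (3.5), the sum $\mathcal E(k)+\mathcal G(k)+f_k$ of three nonnegative terms is nonincreasing.

The proximal maps are nonexpansive and fix $0$. So $\sigma_0x_1$, $\sigma_0u_1$, $y_1$, $\sigma_0e_1$ and $p_1$ all have norm at most $CD_0$. By (3.4) and $f_1\le\langle p_1,x_1\rangle$, the sum is at most $CD_0^2$ at $k=1$.

Finally, $y_k=(y_{k-1}+\sigma_{k-1}Fu_k)+\sigma_{k-1}(e_k-Fu_k)$. By (3.1) and (3.4), $\|y_k\|\le\sqrt{\mathcal E(k)}+\sqrt{2\mathcal G(k)}$. ∎

**Theorem 3.4.** Let the schedule be gradual, and let the problem have dual growth $\gamma\ge0$. For all $N\ge1$,
$$\|x_N-x^\star\|^2+\Psi(y_N)\le C\Big(\gamma+\frac1{T_N}\Big)e^{-H_N/12}D^2,\qquad\mathcal R(N)\le\frac{CD^2}{T_N^2}.$$

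**Remark 3.5.** The first schedule of [ZS] is $\sigma_k=\beta(k+1)$, and their exponent approaches $2$ as $\beta\to0$. For $\beta\le1/16$, this schedule is gradual from the first index with $\sigma_k\ge4$. Its rate is therefore $O(N^{-2})$, with no loss in the exponent.

*Proof of Theorem 3.4.* **Sublinear bound.** Let $U_k=200+T_k$. Summing $\sigma_j^2-\sigma_{j-1}^2\le\sigma_j/8$ gives $\sigma_k^2\le U_{k+1}/8$. Hence $t:=\sigma_k/U_{k+1}\le1/32$.

Let $M=CD$ be the bound on $\|y_k\|$ from Lemma 3.3. By (3.4) and Young's inequality,
$$\mathcal G(k+1)\le\tfrac14U_{k+1}\mathcal R(k+1)+2M^2/U_{k+1}.$$
Inserting this in (3.5) gives
$$(1+\tfrac32t)\,U_{k+1}\mathcal G(k+1)\le\frac{U_k\mathcal G(k)}{1-t}+3tM^2\le(1+\tfrac54t)\,U_k\mathcal G(k)+3tM^2 .$$
By induction, $U_k\mathcal G(k)\le\max\{12M^2,U_1\mathcal G(1)\}$. Thus
$$\mathcal G(k)\le CD^2/T_k.\tag{3.6}$$

**Residual.** Let $i$ be the largest index with $T_i\le T_N/2$. If $i=0$, then $T_N\le10$ and $\mathcal R(N)\le\mathcal R(1)\le CD^2$. Otherwise $T_i\ge T_{i+1}/3\ge T_N/6$. Lemma 3.1 and (3.5) give $\frac38(T_N-T_i)\mathcal R(N)\le\mathcal G(i)$, so (3.6) yields the bound on $\mathcal R(N)$.

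**Linear factor.** If $\gamma T_N<1$, then $H_N\le1$, and (3.4) and (3.6) finish the proof. Otherwise let $j\le N$ be the first index with $\gamma T_j\ge1$. Then
$$H_j\le2,\qquad\mathcal G(j)\le C\gamma D^2,\qquad\mathcal R(j)\le C\gamma^2D^2.\tag{3.7}$$
Dual growth and (3.4) give $\operatorname{dist}(y_{k+1},Y^\star)^2\le2\mathcal G(k+1)/\gamma$. The upper bound in (3.4) and Young's inequality then give
$$\mathcal G(k+1)\le2(\sigma_k^2+\kappa^2)\mathcal R(k+1)\le\frac{4\sigma_k}{h_k}\mathcal R(k+1).\tag{3.8}$$
By (3.5), $(1+\frac3{32}h_k)\mathcal G(k+1)\le\mathcal G(k)$. Since $h_k\le\frac14$, we get $\mathcal G(k+1)\le e^{-h_k/12}\mathcal G(k)$. Iterate from $j$ to $N$ and apply (3.4). ∎

## 4 The case: $f\in\mathcal S_\mu(\mathbb R^{d_1})$ and $g^\star\in\mathcal S_\gamma(\mathbb R^{d_2})$

We now determine the constant in the exponent. For a $\delta$-gradual schedule and $0<\gamma\le\delta^2$, we have $h_k\le1/\kappa\le\delta$. Put $\ell_k=\log\max\{\sigma_k,\kappa\}$. Then $\ell_0=\log\kappa$ and
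$$|\ell_{k+1}-\ell_k|\le2\delta h_k.\tag{4.1}$$
Indeed, the difference vanishes if $\sigma_k<\kappa/2$. It is at most $\delta/\kappa$ if $\kappa/2\le\sigma_k\le\kappa$, and at most $2\delta/\sigma_k$ if $\sigma_k>\kappa$.

**Lemma 4.1.** For a $\delta$-gradual schedule, $0\le\gamma\le\delta^2$ and $N\ge1$,
$$W_N(\gamma)\le C(\gamma+1/T_N)\,e^{-(2-16\delta)H_N}.$$

*Proof.* By Theorem 3.4 we may assume $\gamma T_N\ge1$. Let $t=2(1-2\delta)h_k$ and $V=\|u_{k+1}\|^2+\|e_{k+1}\|^2$. We have $X_k\ge(1-2\delta)\|u_{k+1}\|^2/\sigma_k$ and $Y_k\ge\gamma\sigma_k\|e_{k+1}\|^2$. So Lemma 3.1 gives
$$\mathcal R(k)-\mathcal R(k+1)\ge tV+Z_k .$$
By $Y_k\ge0$, (3.3) and (3.1), we have $-\langle Fu_{k+1},e_{k+1}\rangle\le\sqrt{Z_k}\,\|e_{k+1}\|$. Hence
$$\mathcal R(k+1)\le(1+t)V+\frac{Z_k}t\le\frac{1+t}t\big(\mathcal R(k)-\mathcal R(k+1)\big).$$
Since $\log\frac{1+2t}{1+t}\ge\frac t{1+2t}\ge(2-12\delta)h_k$, it follows that $\mathcal R(k+1)\le e^{-(2-12\delta)h_k}\mathcal R(k)$.

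Starting from (3.7), we obtain $\mathcal R(N)\le C\gamma^2e^{-(2-12\delta)H_N}D^2$. By (3.4) and (3.8), $\|x_N\|^2\le8(\sigma_{N-1}^2+\kappa^2)\mathcal R(N)$. By (4.1), $\sigma_{N-1}\le\kappa e^{2\delta H_N}$. These three bounds prove the claim. ∎

For the lower bounds we use the scalar problems
$$f(x)=\tfrac12x^2,\qquad g^\star(y)=\tfrac\gamma2y^2,\qquad F=w\sqrt\gamma,\qquad(x_0,y_0)=(1,w/\sqrt\gamma),$$
with $0<\gamma\le1$ and $w\in[-1,1]$. For a single $w$, the iterate $x_N$ may vanish by cancellation. We therefore estimate it at imaginary $w$ and transfer the estimate back.

Put $v=-iw$ and $z_k=-i\sqrt\gamma\,y_k$, and let
$$a_k=\frac{\tau_k}{1+\tau_k},\qquad b_k=\frac{\gamma\sigma_k}{1+\gamma\sigma_k}.$$
For any schedule, (1.1) becomes
$$x_{k+1}=(1-a_k)x_k+a_kvz_k,\qquad z_{k+1}=(1-b_k)z_k+b_kv\bar x_{k+1},\qquad(x_0,z_0)=(1,v).\tag{4.2}$$
This defines a polynomial $P(v)=x_N$ for all complex $v$.

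**Lemma 4.2.** For every schedule, $0<\gamma\le1$ and $0<\eta\le1$,
$$W_N(\gamma)\ge\frac\gamma2\cdot\frac{|P(\eta)|^4}{\max_{|v|\le3\eta}|P(v)|^2}.$$

*Proof.* Since $D^2\le2/\gamma$, we have $W_N(\gamma)\ge\frac\gamma2|P(v)|^2$ for every $v$ in the segment $[-i,i]$.

The map $v=\frac\eta2(\zeta-\zeta^{-1})$ sends the unit circle into this segment. It sends $r=1+\sqrt2$ to $\eta$, and the circle $|\zeta|=r^2$ into the disc $|v|\le3\eta$. Apply Theorem 2.3 to $P(v(\zeta))$. ∎

**Theorem 4.3.** For every $\epsilon\in(0,1)$ there are $\delta\in(0,\frac1{16}]$ and $c_\epsilon>0$ such that, for every $\delta$-gradual schedule, every $0\le\gamma\le\delta^2$ and every $N\ge1$,
$$c_\epsilon\Big(\gamma+\frac1{T_N}\Big)e^{-(2+\epsilon)H_N}\le W_N(\gamma)\le C\Big(\gamma+\frac1{T_N}\Big)e^{-(2-\epsilon)H_N}.$$

**Remark 4.4.** Always $h_k\le1/\kappa$, with equality at the constant step $\sigma_k=\kappa$ chosen in [ZS]. For large $\kappa$, their exponent per iteration is about $2/((1+\|F\|)\kappa)$. A schedule that climbs to this step and stays there has exponent $(2\pm\epsilon)/\kappa$, the value known for a tuned $\theta<1$ [CP2]. By the lower bound, no $\delta$-gradual schedule exceeds $(2+\epsilon)/\kappa$.

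*Proof of Theorem 4.3.* Let $\eta=\epsilon/24$. Choose $\delta\le\eta$ with $2\delta\log(2/\eta^2)\le\eta\log(1+\eta)$. The upper bound is Lemma 4.1.

For the lower bound, first let $\gamma>0$. As $\theta_k=1$, the second equation of (4.2) reads
$$z_{k+1}=(1-b_k+2a_kb_kv^2)z_k+(1-2a_k)b_kv\,x_k,\qquad a_k\le\tfrac15 .$$

**The denominator in Lemma 4.2.** For $|v|\le3\eta$, one step multiplies $\max\{|x_k|,|z_k|\}$ by at most $1-(1-3\eta)\min\{a_k,b_k\}$. Also $\min\{a_k,b_k\}=h_k/(1+h_k)\ge(1-\eta)h_k$. Therefore
$$\max_{|v|\le3\eta}|P(v)|\le e^{-(1-4\eta)H_N}.\tag{4.3}$$

**The numerator.** At $v=\eta$, all coefficients and iterates are nonnegative. Label the indices as follows. The label starts as *low*. It changes to *high* when $\sigma_k\ge(1+\eta)\kappa$, and changes back to low when $\sigma_k\le\kappa$. Define
$$m_k=\min\{x_k,\eta z_k\}\ \text{ for low }k,\qquad m_k=\min\{x_k,2z_k/\eta\}\ \text{ for high }k.$$

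At a low index, $\gamma\sigma_k\le(1+\eta)^2h_k$, and
$$x_{k+1}\ge m_k,\qquad\eta z_{k+1}\ge(1-b_k)m_k\ge e^{-\gamma\sigma_k}m_k .$$
At a high index, $\tau_k=h_k$, and
$$x_{k+1}\ge(1-a_k)m_k\ge e^{-\tau_k}m_k,\qquad 2z_{k+1}/\eta\ge(1-b_k+\tfrac65b_k)m_k\ge m_k .$$

A change from low to high does not decrease the minimum. A change from high to low multiplies it by at least $\eta^2/2$. Over each completed high period, $\ell_k$ falls by at least $\log(1+\eta)$. By (4.1), there are at most $2\delta H_N/\log(1+\eta)$ such periods. Since $m_0=\eta^2$, the choice of $\delta$ gives
$$P(\eta)\ge\eta^2e^{-((1+\eta)^2+\eta)H_N}\ge\eta^2e^{-(1+4\eta)H_N}.\tag{4.4}$$

**Conclusion.** Lemma 4.2, (4.3) and (4.4) yield
$$W_N(\gamma)\ge\tfrac12\eta^8\gamma\,e^{-(2+\epsilon)H_N}.$$
This suffices when $\gamma T_N\ge1$. If $0\le\gamma<1/T_N$, apply it with $\gamma'=\min\{\delta^2,1/T_N\}\ge\gamma$. For $\gamma'$ we have $H_N\le1$ and $\gamma'\ge\delta^2/T_N$. Hence $W_N(\gamma)\ge W_N(\gamma')\ge\frac12\eta^8\delta^2e^{-3}/T_N$. ∎

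## 5 Acceleration settings: step sizes independent of $\gamma$

At the price of a larger constant in the exponent, the lower bound extends to every schedule. Define
$$J_N(\gamma)=\min_{I\subset\{0,\dots,N-1\}}\Big\{\sum_{k\in I}a_k+\sum_{k<N,\ k\notin I}b_k+\#\partial I\Big\},$$
where $\#\partial I$ counts the indices $1\le k<N$ for which exactly one of $k-1$ and $k$ lies in $I$.

**Lemma 5.1.** For every schedule and $0<\gamma\le1$,
$$W_N(\gamma)\ge\frac\gamma{162}\,e^{-52J_N(\gamma)}.$$

*Proof.* At $v=1$, the point $(1,1)$ is fixed by (4.2), so $P(1)=1$. Now let $|v|\le3$, and let $I$ be a minimizing set.

For $k\in I$, use the norm $m=\max\{|x_k|,|z_k|/3\}$. Then $|x_{k+1}-x_k|\le10a_km$. So $|x_{k+1}|$, $|\bar x_{k+1}|$ and $|z_{k+1}|/3$ are all at most $(1+20a_k)m$.

For $k\notin I$, use the norm $m=\max\{|x_k|,3|z_k|\}$. Then $|x_{k+1}|\le m$, $|\bar x_{k+1}|\le3m$, and $3|z_{k+1}|\le(1+26b_k)m$.

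Each change of norm costs a factor of at most $9$, and initially $m\le9$. Thus $|P(v)|\le9e^{26J_N(\gamma)}$. Apply Lemma 4.2 with $\eta=1$. ∎

The next theorem covers the families of all three schedules in [ZS]. In particular, it covers every schedule with $\theta_k=\tau_{k+1}/\tau_k\le1$ and $\tau_{k+1}\sigma_k=1$.

**Theorem 5.2.** Let $\tau_k$ be nonincreasing and $\tau_{k+1}\sigma_k\le1$. Suppose that $W_N(0)=O(N^{-2+\epsilon})$ with $0\le\epsilon<1$. Then there is a constant $K$ such that, for all $\gamma>0$ and $N\ge2$,
$$W_N(\gamma)\ge\exp(-KN^\epsilon)\ \text{ if }\epsilon>0,\qquad W_N(\gamma)\ge N^{-K}\ \text{ if }\epsilon=0 .$$
For each such $\epsilon$, some schedule satisfying the hypotheses has $-\log W_N(\gamma)$ of order $N^\epsilon$, respectively $\log N$, for every fixed $\gamma>0$.

*Proof.* Lemma 5.1 with $I=\emptyset$ and $\gamma=1/(1+T_N)$ gives $W_N(0)\ge c/(1+T_N)$. Since $T_N\le N/\tau_N$, the hypothesis forces $\tau_N=O(N^{\epsilon-1})$.

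Now take the scalar problem with $F=0$ and $y_0=0$. It gives
$$W_N(\gamma)\ge\prod_{k<N}(1+\tau_k)^{-2}\ge\exp\Big(-2\sum_{k<N}\tau_k\Big),$$
which is the claimed bound.

For attainment, apply Theorem 3.4 to the gradual schedule $\sigma_k=4+((k+1)^{1-\epsilon}-1)/16$. Here $T_N$ has order $N^{2-\epsilon}$, and $H_N$ has order $N^\epsilon$, or $\log N$ if $\epsilon=0$. ∎

Giving up monotonicity removes this obstruction.

**Theorem 5.3.** Let $\rho:[1,\infty)\to(0,\infty)$ be nonincreasing with $\rho(1)+\int_1^\infty\rho\le1$, and put $\rho(\infty)=0$. There is a gradual schedule, depending only on $\rho$, with the following property. For every problem with dual growth $\gamma=\kappa^{-2}\in[0,1]$ and every $N\ge1$,
$$\|x_N-x^\star\|^2+\Psi(y_N)\le\frac{CD^2}{N^2}\,e^{-c\rho(\kappa)N}.$$
One admissible choice is $\rho(\kappa)=1/(2\kappa(1+\log\kappa)^2)$.

*Proof.* The schedule consists of epochs $j=2,3,\dots$. In epoch $j$, the step $\sigma_k$ climbs from $4$ to $2^j$ and returns to $4$, in increments of $1/16$. On the way up it pauses at each level $2^i$, $2\le i\le j$, for $\lceil2^{i+j}\rho(2^{i-2})\rceil$ iterations.

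Since $\sum_{i\ge2}2^i\rho(2^{i-2})\le4\rho(1)+8\int_1^\infty\rho\le8$, epoch $j$ has length at most $C2^j$.

If no epoch is complete after $N$ iterations, then $N\le C$ and Theorem 3.4 gives the claim. Otherwise let $j$ be the last completed epoch. Then $N\le C2^j$ and $T_N\ge c4^j\ge cN^2$, which settles the case $\gamma=0$. For $\gamma>0$ we bound $H_N$ in two ways.

The climb and the descent each cross the range $\max\{\kappa,4\}\le\sigma\le2^j$, when it is nonempty, and there $h_k=1/\sigma_k$. Hence
$$H_N\ge32\log_+(N/\kappa)-C.\tag{5.1}$$

Next choose $i$ with $2^{i-2}\le\kappa<2^{i-1}$. If $i\le j$, the pause at level $2^i$ contributes at least $2^j\rho(\kappa)$ to $H_N$. If $i>j$, then $2^j\rho(\kappa)\le2\kappa\rho(\kappa)\le2$. In both cases,
$$H_N\ge c\rho(\kappa)N-2.\tag{5.2}$$

Averaging (5.1) and (5.2) with weights $\frac34$ and $\frac14$ gives
$$H_N/12\ge2\log_+(N/\kappa)+c\rho(\kappa)N-C.$$
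Since $\gamma+1/T_N\le CN^{-2}e^{2\log_+(N/\kappa)}$, Theorem 3.4 completes the proof. ∎

For every gradual schedule, $\int_0^\infty H_N\,d\kappa=2N$. So making the exponent large at one condition number leaves less for the others. A bound of this kind holds for a much wider class of schedules.

**Definition 5.4.** A schedule is *$K$-stable* if the following holds for $f(x)=x^2/2$, $g^\star=0$ and every scalar $F\in[0,\frac12]$. When (1.1) is started at any index $j$ from $(x_j,y_j)=(0,1)$, all later iterates satisfy $|y_k|\le K$. A schedule is *stable* if it is $K$-stable for some $K$.

Gradual schedules are stable, by Lemma 3.3 applied from index $j$. The definition itself imposes neither slow variation nor a relation between $\tau_k$, $\sigma_k$ and $\theta_k$.

**Theorem 5.5.** Let the schedule be $K$-stable, and let $\rho\ge0$ be measurable. Suppose that
$$\limsup_{N\to\infty}\frac1N\log W_N(\kappa^{-2})\le-\rho(\kappa)\qquad\text{for all }\kappa\ge1.$$
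Then $\int_1^\infty\rho\le C\sqrt K$. In particular, $\rho(\kappa)$ cannot be of order $1/\kappa$, or even of order $1/(\kappa\log\kappa)$, as $\kappa\to\infty$.

*Proof.* Split $\{0,\dots,N-1\}$ into consecutive blocks $B_1,\dots,B_m$, closing a block as soon as its sum of $a_k$ reaches $1$. The last block may be incomplete, and every block has $\sum a_k\le2$. Let $n_i=|B_i|$ and $t_i=\sum_{k\in B_i}\sigma_k$.

Fix $i\ge2$, and run the test problem of Definition 5.4 through $B_{i-1}\cup B_i$. The final dual iterate is $p(F^2)$, where $p$ is a polynomial of degree at most $n_{i-1}+n_i$ with $|p|\le K$ on $[0,\frac14]$.

As $F\to0$, we have $x_k=-F\phi_k+O(F^3)$, where $\phi$ starts at $0$ and $\phi_{k+1}=(1-a_k)\phi_k+a_k$. This sequence is nondecreasing, and on $B_i$ it is at least $1-e^{-1}>\frac12$. Therefore
$$-p'(0)=\sum_{k\in B_{i-1}\cup B_i}\sigma_k\big(\phi_{k+1}+\theta_k(\phi_{k+1}-\phi_k)\big)\ge t_i/2 .$$
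Theorem 2.4 gives $\sqrt{t_i}\le4\sqrt K\,(n_{i-1}+n_i)$. Hence $\sum_{i\ge2}\sqrt{t_i}\le8\sqrt K\,N$.

In the definition of $J_N$, take $I$ to be the union of $B_1$ and all blocks with $t_i\ge\kappa^2$. Then
$$J_N(\kappa^{-2})\le4+4\sum_{i\ge2}\min\{1,t_i/\kappa^2\}.$$
Since $\int_0^\infty\min\{1,t/\kappa^2\}\,d\kappa=2\sqrt t$, we obtain
$$\int_1^\infty\big(J_N(\kappa^{-2})-4\big)_+\,d\kappa\le64\sqrt K\,N .$$
Lemma 5.1 gives $\rho(\kappa)\le52\liminf_NJ_N(\kappa^{-2})/N$. Fatou's lemma finishes the proof. ∎

**Remark 5.6.** Counting the degree of the iteration polynomial would not suffice here. Take $\theta_k=0$ and $\tau_k\to\infty$. Let the numbers $1/\sigma_k$, $k<N$, be the zeros of $t\mapsto\mathsf C_N(1-2t)$, where $\mathsf C_N$ is the Chebyshev polynomial. On the scalar problems of Section 4,
$$y_N=\frac{\mathsf C_N(1-2F^2)}{\mathsf C_N(1+2\gamma)}\,y_0 .$$
At this one horizon, the dual iterate has the accelerated rate for all $\gamma\in(0,1]$ at once. Stability is the hypothesis that excludes such long steps.

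## 6 Conclusion and discussion

For sufficiently gradual schedules and large condition numbers, two sums determine the worst case of PDHG, up to an arbitrarily small change in the exponent. The sum of the $\sigma_k$ gives the sublinear factor, and the sum of the $\min\{\mu\tau_k,\gamma\sigma_k\}$ gives the exponent.

This locates the limits of the three results in [ZS]. For small slopes, the $\epsilon$ in the first can be removed. The $O(1/N^2)$ rate of the second excludes linear convergence throughout its monotone family. The exponent in the third can be multiplied by essentially $1+s\|F\|$, and slowly varying steps give nothing more. A schedule that rises and falls combines the $O(1/N^2)$ rate with linear convergence without knowing $\gamma$, although it still uses $\mu$ and a bound on $\|F\|$.

Two questions remain open. First, we have not shown that Theorem 5.5 holds for unstable schedules. Remark 5.6 suggests that this needs instances beyond scalar quadratics, perhaps like those used against long gradient steps in [MC]. Second, the constant $2$ in Theorem 4.3 is proved only for slowly varying steps, and we do not know the best constant when rapid oscillation is allowed.
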